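# Submodular Welfare with demand queries and Generalized Assignment: Short proofs of a factor above $1-1/e$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige and Vondrák [FOCS 2006] proved that two allocation problems have randomized polynomial-time $(1-1/e+\epsilon)$-approximations, for an absolute constant $\epsilon>0$. One is Maximum Submodular Welfare (SMW), with monotone utilities given by a demand oracle. The other is the Generalized Assignment Problem (GAP).

We give a short proof of both statements. For each problem we round the Configuration LP in two ways, and the loss term in one bound cancels against a gain term in the other. The bounds hold for every fractional solution, so no reduction to special solutions is needed. The resulting factors are $0.634$ for SMW and $0.6325$ for GAP, against $1-1/e=0.63212\ldots$ For SMW a larger factor is known, with a much longer proof. For GAP the original improvement was of the order of $10^{-180}$.

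## 1 Introduction

**Allocation problems.** A set $I$ of $m$ items is to be divided among $n$ players. Player $i$ has utility $w_i(S)$ for a set $S\subseteq I$, and we look for disjoint sets, one per player, of maximum total utility. We study two versions.

- **Maximum Submodular Welfare (*SMW*).** Each $w_i$ is monotone and submodular, with $w_i(\emptyset)=0$. It is accessed through a *demand oracle*, which takes item prices and returns a set maximizing utility minus price.
- **Generalized Assignment Problem (*GAP*).** The players are called *bins*. Item $j$ has value $w_{ij}\ge0$ and size $s_{ij}\ge0$ in bin $i$. Values add up, and a set is *feasible* for a bin if its total size there is at most $1$.

**Previous work.** The factor $1-1/e$ was obtained for *SMW* by Dobzinski and Schapira [3], and for *GAP* by Fleischer, Goemans, Mirrokni and Sviridenko [8]. The main theorem of Feige and Vondrák [5] says that both factors can be raised by an absolute constant, even relative to the Configuration LP.

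Their proof develops an optimal contention resolution rule and uses it to reduce to "balanced" fractional solutions. For *SMW*, it then splits the players into two random groups, shows that most items are shared almost evenly between the groups, and combines four allocations. The full analysis is in [6]. For *GAP*, two more reductions make item values uniform and remove "precious" sets. These are followed by an exchange of items among three sampled sets, whose analysis needs a concentration lemma. The final gain for *GAP* is about $10^{-180}$.

Wu and Liu [12] recently reached $0.64443$ for *SMW*. They avoid the balanced case, but keep the two groups and the optimal contention rule, and combine three procedures through a long series of estimates. For *GAP* we know of no proof other than that of Feige and Vondrák, whose factor is still listed as the best known in [11].

**Our results.** We reprove the main theorem of [5] for both problems. Any explicitly given feasible solution of the Configuration LP, of value $LP$, can be rounded in randomized polynomial time to an allocation of expected value at least

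- $0.634\cdot LP$ for *SMW* (Theorem 5);
- $0.6325\cdot LP$ for *GAP* (Theorem 9).

This gives approximation algorithms with the same factors, and bounds both integrality gaps away from $1-1/e$. The *SMW* rounding never consults the utilities, and its guarantee holds for each player separately. Its factor is below that of [12]; our aim is a simple proof. The only results we quote are the solvability of the LP and the basic facts about bipartite matchings. The contention resolution and hardness results of [5] are neither used nor reproved.

**Techniques and their sources.** For *SMW*, each player samples two sets. Either the second set adds value on the items that nobody else wants, or the two sets can substitute for each other there. This dichotomy is due to Feige and Vondrák. Its expression as a single term that cancels between two bounds appears in [12]. We also use Feige's Poisson lottery [4] and a standard property of the Lovász extension [9].

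The new ingredient is a rule that replaces the two groups by a single queue. A player looks at the first samples of those ahead of her and the second samples of those behind her. She thus sees one sample of every other player, wherever she stands, and there is nothing to balance.

For *GAP*, we cut bins into slots and match items to slots, as Shmoys and Tardos do [10]. Our slots are finer than theirs, in the manner of linear grouping [7]. Treating a sampled configuration as a set of slots is also known; see [1]. The new step is to pack $13$ times the fractional content of a bin into $20$ copies of the bin, and pick one copy at random. This yields $13/20$ of the LP value, minus a term quadratic in the marginals. Ordinary sampling gains from large marginals, as observed in [5], and this gain pays for the loss.

## 2 The Configuration LP

Let $\mathcal I_i$ be the family of sets feasible for player $i$; in *SMW* all sets are feasible. The Configuration LP is

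$$
\max\ \sum_i\sum_{S\in\mathcal I_i}x_{i,S}\,w_i(S)
\quad\text{subject to}\quad
\sum_{S\in\mathcal I_i}x_{i,S}\le1\ \ \forall i,\qquad
\sum_i\sum_{S\in\mathcal I_i:\,j\in S}x_{i,S}\le1\ \ \forall j,\qquad x\ge0 .
$$

Its optimum is at least the value of any allocation. With a demand oracle, an optimal solution of polynomial support can be found in polynomial time [2]. For *GAP*, the same holds for a solution within a factor $1-\eta$ of optimal, for any fixed $\eta>0$ [8].

Fix any feasible solution $x$. Player $i$ *samples* a set $S_i$ by choosing $S$ with probability $x_{i,S}$, and $\emptyset$ with the remaining probability. We write

$$
p_{ij}=\Pr[j\in S_i],\qquad V_i=\mathbb E[w_i(S_i)],\qquad LP=\sum_iV_i,\qquad \rho=1-1/e .
$$

Then $\sum_ip_{ij}\le1$ for each item $j$. By concavity,

$$
1-e^{-\mu}\ge\rho\mu\qquad\text{for }0\le\mu\le1. \tag{1}
$$

## 3 Maximum Submodular Welfare

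The following standard lemma bounds the utility of a random set in terms of its marginals. It assumes no independence.

**Lemma 1.** *Let $w$ be monotone and submodular with $w(\emptyset)=0$, and let $R$ be a random set.*

*(i) If $r_j=\Pr[j\in R]$, then $\mathbb E[w(R)]\ge\int_0^1w(\{j:r_j\ge t\})\,dt$.*

*(ii) If $S$ is another random set and $\Pr[j\in R\mid S]\ge\alpha$ whenever $j\in S$, then $\mathbb E[w(R)]\ge\alpha\,\mathbb E[w(S)]$.*

*Proof.* Number the items so that $r_1\ge\dots\ge r_m$, and let $d_j=w(\{1,\dots,j\})-w(\{1,\dots,j-1\})$. Submodularity gives $w(T)\ge\sum_{j\in T}d_j$ for every $T$, with equality for initial segments. So $\mathbb E[w(R)]\ge\sum_jr_jd_j$, and this sum equals the integral in (i). For (ii), condition on $S$ and apply (i): the level sets with $t\le\alpha$ contain $S$. □

**Tickets.** In a *round*, each player $i$ independently samples a set $S_i$. Then, independently for each $j\in S_i$, she takes $k\ge1$ *tickets* for $j$ with probability $e^{-p}p^{k-1}/k!$, where $p=p_{ij}$. These probabilities sum to $(1-e^{-p})/p\le1$, and with the remaining probability she takes none. She *bids* for $j$ if she holds a ticket for it. Let $B_i\subseteq S_i$ be the set of items she bids for.

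For a fixed item $j$, the players' ticket counts are independent Poisson variables with means $p_{ij}$. The *lottery* gives $j$ to the owner of a uniformly random ticket for $j$, if there is one. With $\mu=\sum_kp_{kj}$, player $i$ wins with probability $(1-e^{-\mu})p_{ij}/\mu\ge\rho p_{ij}$. Her chance depends on $S_i$ only through whether $j\in S_i$, so

$$
\Pr[i\text{ wins }j\mid S_i]\ge\rho\qquad\text{whenever }j\in S_i. \tag{2}
$$

Both of our algorithms begin with two independent rounds. Primes refer to the second round. For the analysis we fix a player $i$ and drop her index from $w_i,V_i,S_i,B_i,B_i'$.

**Definition 2.** *Let $F$ be the set of items for which no other player bids in round 1. The* gain *of player $i$ is*

$$
g=\mathbb E\big[w((B\cup B')\cap F)-w(B\cap F)\big]\ \ge0 .
$$

### 3.1 When the second sample adds value

**The Double Lottery Algorithm.**

- Allocate the items that have a bid in round 1 by the lottery of round 1.
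- Allocate the remaining items by the lottery of round 2.

**Lemma 3.** *The Double Lottery Algorithm gives player $i$ expected utility at least $\rho V+g/32$.*

*Proof.* Condition on $S$, on $B'$, and on the sets $B_1,\dots,B_n$. Let $r_j$ be the conditional probability that she wins $j$ in the first lottery. Let $r_j^+\ge r_j$ be the conditional probability that she receives $j$ at all. Write $p=p_{ij}$.

- If $j\in B\cap F$, then $r_j=1$. If $j\notin B$, then $r_j=0$.
- If $j\in B\setminus F$, her $K$ tickets compete with at least one other. Here $K$ is Poisson with mean $p$, conditioned to be positive, so $\mathbb E[K]=p/(1-e^{-p})\le1/\rho$. Since $k/(k+1)\le(k+2)/6$ for all positive integers $k$, we get $r_j\le(1/\rho+2)/6<0.6$.
- If $j\in(B'\setminus B)\cap F$, the item goes to the second lottery, where she bids. Hence $r_j^+\ge\rho p/(1-e^{-p})\ge\rho$.

Thus for $0.6\le t\le\rho$ we have $\{j:r_j\ge t\}=B\cap F$, while $\{j:r_j^+\ge t\}\supseteq(B\cup B')\cap F$. Apply Lemma 1(i) and remove the conditioning. Her expected utility is at least

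$$
\mathbb E\int_0^1w(\{j:r_j^+\ge t\})\,dt\ \ge\ \mathbb E\int_0^1w(\{j:r_j\ge t\})\,dt+(\rho-0.6)\,g .
$$

The first term on the right is $\mathbb E[w(R)]$, where $R=\{j:r_j\ge t\}$ for an independent uniform $t\in[0,1]$. For $j\in S$, (2) gives $\Pr[j\in R\mid S]=\mathbb E[r_j\mid S]\ge\rho$. So this term is at least $\rho V$ by Lemma 1(ii). Finally, $\rho-0.6>1/32$. □

### 3.2 When the second sample is a substitute

If $g$ is small, a player can exchange the uncontested part of $B$ for the uncontested part of $B'$ at little cost. The next algorithm makes use of the items she gives up.

**The Queue Algorithm.** Line up the players in the order $1,\dots,n$ or $n,\dots,1$, with probability $1/2$ each. Then treat each item as follows.

- If it has a bid in round 2, compare its *last* bidder of round 2 with its *first* bidder of round 1, if any. Give it to whichever stands earlier in the queue.
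- Otherwise, give it to its *second* bidder of round 1, if any.

**Lemma 4.** *The Queue Algorithm gives player $i$ expected utility at least $0.695\,V-g$.*

*Proof.* Let $A$ be the set she receives. Let $F^*$ be the set of items for which nobody ahead of her bids in round 1 and nobody behind her bids in round 2. The first rule gives $A\supseteq B'\cap F^*$. Put $A^+=A\cup(B\cap F^*)$. By submodularity and monotonicity,

$$
w(A^+)-w(A)\ \le\ w((B\cup B')\cap F^*)-w(B'\cap F^*).
$$

For either order, $F^*$ is the complement of a union of bid sets, one from each other player. So $(B',B,F^*)$ has the same distribution as $(B,B',F)$, and the right side has expectation $g$. By Lemma 1(ii), it remains to prove that $\Pr[j\in A^+\mid S]\ge0.695$ for $j\in S$.

Fix $S$, an item $j\in S$, and for the moment the order. Let $p=p_{ij}$. Let $a$ and $b$ be the sums of $p_{kj}$ over the players ahead of her and behind her, so that $a+b\le1-p$. She bids for $j$ in round 1 with probability $c=(1-e^{-p})/p=\int_0^1e^{-pt}\,dt$. Jensen's inequality gives $c\ge e^{-p/2}$, and convexity in $p$ gives $c\le1-p/e$.

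Each of the following three disjoint events puts $j$ in $A^+$.

1. *She is the first bidder of round 1.* If someone behind her bids in round 2, she receives $j$. If not, $j\in B\cap F^*$. This event has probability $ce^{-a}$.
2. *She bids in round 1, the players ahead of her hold exactly one ticket of round 1 in total, and nobody bids in round 2.* She receives $j$ by the second rule. This has probability at least $c\cdot ae^{-a}\cdot e^{-1}$.
3. *She does not bid in round 1, and $j\in B'\cap F^*$.* This has probability
$$(1-c)(1-e^{-p})e^{-a-b}\ \ge\ \frac pe\cdot\frac{e^p-1}{e}\ \ge\ \frac{p^2}{e^2}.$$

The total is at least $c\,\varphi(a)+p^2/e^2$, where $\varphi(a)=e^{-a}(1+a/e)$. The function $\varphi$ is decreasing and convex for $a\ge0$, and reversing the order exchanges $a$ and $b$. Averaging over the two orders therefore gives

$$
\Pr[j\in A^+\mid S]\ \ge\ e^{-p/2}\,\varphi\Big(\frac{1-p}2\Big)+\frac{p^2}{e^2}
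\ =\ \frac1{\sqrt e}\Big(1+\frac{1-p}{2e}\Big)+\frac{p^2}{e^2}. \tag{3}
$$

The minimum of this quadratic in $p$ is $\frac1{\sqrt e}\big(1+\frac1{2e}\big)-\frac1{16e}=0.6951\ldots$ □

**Theorem 5.** *For monotone submodular utilities and any feasible fractional solution, run the Double Lottery Algorithm with probability $32/33$ and the Queue Algorithm otherwise. Then each player $i$ has expected utility at least $0.634\,V_i$. Consequently, SMW with a demand oracle has a randomized polynomial-time $0.634$-approximation.*

*Proof.* The terms with $g$ in Lemmas 3 and 4 cancel, and $(32\rho+0.695)/33>0.63402$.

Given the sampled sets, all tickets and lotteries can be generated in polynomial time up to total variation distance $10^{-6}$. Player $i$ only receives items of $S_i\cup S_i'$, so this error costs her at most $2\cdot10^{-6}V_i$. For the last claim, round an optimal LP solution. □

**Remark.** The sharper bound for balanced solutions in [5, Theorem 6] follows as well. Suppose all $p_{ij}\le\delta$, with $\delta$ small. In Lemma 3 we then have $\mathbb E[K]\le1+\delta$, so the coefficient of $g$ improves to $\kappa=\rho-1/2-\delta/6$. The right side of (3) is at least $0.71809-\delta$. Mixing the two algorithms in the ratio $1:\kappa$ gives a factor of at least $1-1/e+1/100-O(\delta)$.

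## 4 Generalized Assignment Problem

For *GAP* we first decide how to divide the capacity of each bin, and only then choose the items.

**Definition 6.** *A* layout *of bin $i$ is a list of* slots *whose sizes sum to at most $1$. Item $j$* fits *any slot of size at least $s_{ij}$. A* filling *puts nonnegative amounts of items into slots that they fit, with total amount at most $1$ in each slot. We write $z_{ij}$ for the total amount of item $j$ in the filling; it may exceed $1$.*

**Matching items to slots.** Once every bin has a layout, any matching of items to slots that they fit is a feasible assignment. A matching of maximum value can be found in polynomial time. It is worth at least as much as any fractional matching, since the bipartite matching polytope is integral.

**Lemma 7.** *Given a filled layout for each bin, there is a matching of value at least*

$$
\sum_j\int_0^\infty\min\Big(1,\sum_{i:\,w_{ij}>t}z_{ij}\Big)\,dt .
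$$

*Proof.* If the total amount of item $j$ exceeds $1$, discard the excess, starting with the bins where $w_{ij}$ is smallest. Doing this for every item leaves a fractional matching. The amount of $j$ left in bins with $w_{ij}>t$ is exactly the integrand. Integrating over $t$ gives the value that $j$ contributes. □

**Twenty layouts.** The next lemma is the only place where we need more about capacities than the fact that subsets of feasible sets are feasible and items can be replaced by smaller ones. Its last step is the familiar volume argument for greedy bin packing.

**Lemma 8.** *For each bin $i$ we can construct, in polynomial time, $20$ filled layouts that together contain the amount $13p_{ij}$ of each item $j$.*

*Proof.* Place the items consecutively on $[0,\infty)$ in order of decreasing size, giving item $j$ an interval of length $13p_{ij}$, closed on the left and open on the right. Let $\sigma(u)$ be the size of the item at the point $u$, and let $\sigma(u)=0$ beyond the last item. Items with $p_{ij}>0$ belong to feasible sets, so $\sigma\le1$.

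For $k=0,1,\dots,13m-1$, create slot $k$, of size $\sigma(k)$. Fill it with the pieces of items lying in $[k,k+1)$. They fit because $\sigma$ is nonincreasing. It remains to distribute these slots among $20$ layouts.

A feasible set has total size at most $1$. It has at most one item larger than $1/2$, and at most two larger than $1/3$. Averaging these three facts over $S_i$ gives

$$
\sum_{k\ge1}\sigma(k)\le\int_0^\infty\sigma(u)\,du=13\sum_jp_{ij}s_{ij}\le13,\qquad
\sigma(13)\le\frac12,\qquad\sigma(26)\le\frac13. \tag{4}
$$

Put slots $0,\dots,12$ into $13$ different layouts. Put slots $13,\dots,25$ into the other $7$ layouts, at most two in each. Add the remaining slots one at a time, wherever there is room.

Suppose that one of them, of size $s\le1/3$, finds no room. Together with the $19$ layouts that do not contain slot $0$, it then has total size more than $s+19(1-s)\ge13$. This contradicts (4). □

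**The Layout Algorithm.**

- Choose rule (a) with probability $42/43$ and rule (b) otherwise. All bins follow the chosen rule, independently of each other.

  (a) Bin $i$ samples $S_i$. For each $j\in S_i$ it makes a slot of size $s_{ij}$, filled with one unit of $j$.

  (b) Bin $i$ takes one of its $20$ layouts from Lemma 8, uniformly at random.

- Output a maximum-value matching of items to slots.

**Theorem 9.** *For any GAP instance and any feasible fractional solution, the Layout Algorithm has expected value at least $0.63253\cdot LP$. Consequently, GAP has a randomized polynomial-time $0.6325$-approximation.*

*Proof.* Fix an item $j$ and a threshold $t\ge0$. With sums and products taken over the bins $i$ with $w_{ij}>t$, put

$$
Z=\sum z_{ij},\qquad\mu=\sum p_{ij},\qquad q=\sum p_{ij}^2 ,
$$

so that $0\le q\le\mu\le1$.

Under rule (a), the $z_{ij}$ are independent indicators with means $p_{ij}$. We use $1-p\le e^{-p-p^2/2}$, then (1), and the concavity bound $1-e^{-q/2}\ge(1-e^{-1/2})q$. Since $e^{-1}(1-e^{-1/2})>1/7$,

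$$
\mathbb E[\min(1,Z)]=1-\prod(1-p_{ij})\ \ge\ (1-e^{-\mu})+e^{-\mu}(1-e^{-q/2})\ \ge\ \rho\mu+\frac q7. \tag{5}
$$

Under rule (b), the $z_{ij}$ are independent, lie in $[0,13p_{ij}]$, and have means $0.65\,p_{ij}$. Hence $\mathbb E[Z]=0.65\,\mu\le0.65$ and $\operatorname{Var}[Z]\le(13\cdot0.65-0.65^2)\,q\le8.4\,q$. For $Y=Z-\mathbb E[Z]$, the inequality $(Y-0.7)^2\ge0$ gives $Z-1\le Y-0.35\le Y^2/1.4$. So $\min(1,Z)\ge Z-Y^2/1.4$, and

$$
\mathbb E[\min(1,Z)]\ \ge\ 0.65\,\mu-6q. \tag{6}
$$

When (5) and (6) are averaged with weights $42/43$ and $1/43$, the terms with $q$ cancel. What remains is

$$
\frac{42\rho+0.65}{43}\,\mu\ \ge\ 0.63253\,\mu .
$$

Integrating $\mu$ over $t$ and summing over $j$ gives $\sum_{i,j}p_{ij}w_{ij}=LP$, so Lemma 7 proves the first claim. For the second, round an LP solution within a factor $1-10^{-5}$ of optimal. □

## References

[1] Alexander Armbruster, Fabrizio Grandoni, Antoine Tinguely and Andreas Wiese. Improved approximation algorithms for non-preemptive throughput maximization. arXiv:2603.29451, 2026.

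[2] Shahar Dobzinski, Noam Nisan and Michael Schapira. Approximation algorithms for combinatorial auctions with complement-free bidders. Proceedings of STOC 2005: 610–618.

[3] Shahar Dobzinski and Michael Schapira. An improved approximation algorithm for combinatorial auctions with submodular bidders. Proceedings of SODA 2006: 1064–1073.

[4] Uriel Feige. On maximizing welfare when utility functions are subadditive. SIAM J. Comput. 39(1): 122–142 (2009). Preliminary version in STOC 2006.

[5] Uriel Feige and Jan Vondrák. Approximation algorithms for allocation problems: Improving the factor of $1-1/e$. Proceedings of FOCS 2006: 667–676.

[6] Uriel Feige and Jan Vondrák. The submodular welfare problem with demand queries. Theory of Computing 6: 247–290 (2010).

[7] Wenceslas Fernandez de la Vega and George S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. Combinatorica 1(4): 349–355 (1981).

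[8] Lisa Fleischer, Michel X. Goemans, Vahab Mirrokni and Maxim Sviridenko. Tight approximation algorithms for maximum general assignment problems. Proceedings of SODA 2006: 611–620.

[9] László Lovász. Submodular functions and convexity. In Mathematical Programming: The State of the Art, Springer, 1983: 235–257.

[10] David Shmoys and Éva Tardos. An approximation algorithm for the generalized assignment problem. Math. Programming 62(3): 461–474 (1993).

[11] Vignesh Viswanathan. Improved hardness results for Nash social welfare, budgeted allocation and GAP via the Unique Games Conjecture. arXiv:2605.27098, 2026.

[12] Fenghua Wu and Zhengyang Liu. An improved algorithm for the submodular welfare problem with demand queries. arXiv:2612.30915, 2026.
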